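# A Lower Bound on the Speed of the "Nonnegative PCA" Flow, With Global Convergence and the Exact Rate for Two Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how quickly the nonnegative PCA rule of Plumbley and Oja can separate independent, nonnegative, well-grounded sources, working with its averaged differential equation. For two or more sources with no atom at zero, and outside a null set of initial weights, we give a lower bound on the error of every solution that separates the sources. The bound has order $1/t$ for sources with bounded densities and finite third moments, and it decays arbitrarily slowly for suitable sources. For two sources we prove that separation occurs if and only if both outputs are initially active and the weight vectors do not point in the same direction. This settles the two-source case of the Plumbley–Oja conjecture. We also find the exact rate for two sources with no atom at zero, from almost every such start. For two uniform sources the crosstalk is asymptotic to $4/(3t)$, so the order of the lower bound is attained.**

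***Index Terms*—Convergence rate, independent component analysis (ICA), Lyapunov function, nonnegative principal component analysis (nonnegative PCA), subspace learning rule.**

## I. Introduction

In nonnegative independent component analysis (ICA) we observe $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is an unknown nonsingular $n\times n$ matrix. The sources $s_1,\ldots,s_n$ are independent, nonnegative and of unit variance. They are also *well grounded*, meaning that $\Pr(s_i<x)>0$ for all $x>0$. Whitening without removing the mean gives $\mathbf z=\mathbf V\mathbf x$ with $\mathbf{VA}$ orthonormal. Plumbley [2] showed that any rotation making $\mathbf z$ nonnegative then recovers the sources.

Plumbley and Oja [1] proposed to learn this rotation by the *nonnegative PCA* rule $\Delta\mathbf W=\mu\mathbf g(\mathbf z-\mathbf W^T\mathbf g)^T$, where $\mathbf g$ is the positive part of $\mathbf y=\mathbf{Wz}$. In terms of $\mathbf H=\mathbf{WVA}$, its averaged ordinary differential equation (ode) is

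$$\dot{\mathbf H}=E\{\mathbf g(\mathbf s-\mathbf H^T\mathbf g)^T\},\qquad \mathbf g=(\mathbf{Hs})^+.\tag{1}$$

They conjectured that $\mathbf H$ tends to a permutation matrix whenever every output is initially *active*, i.e., positive with nonzero probability. They proved this for $n=1$. For $n=2$ they proved that the permutations are the only full-rank stationary points with active outputs, but left convergence open. They also observed in simulations that the last of the crosstalk disappears slowly.

The closest convergence results that we know concern other equations. Oja and Plumbley [3] gave a Lyapunov function for a gradient flow constrained to orthonormal matrices, and Ye [4] studied a discrete-time counterpart. That argument does not apply to (1), which does not preserve orthonormality [1, Lemma 5]. Without rectification, (1) is the linear subspace ode, which approaches orthonormality exponentially fast [5]. Later work on neural nonnegative ICA uses nonnegative PCA as a numerical benchmark [6]. We know of no published rate of separation for (1), and of no proof of its convergence for $n=2$.

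The nearest analogue of our rate results is due to Xu and Du [7]. They proved matching algebraic bounds for the supervised learning of one rectified unit by several, with Gaussian inputs. There the slowness is caused by redundant units. Here it arises because a small rotation away from a solution is corrected only by the rare inputs that make an output negative.

We show how far the results of [1] can be improved. The two-source stationarity theorem can be strengthened to global convergence. However, for sources with bounded densities and finite third moments, no guarantee better than order $1/t$ can hold on a set of starts of positive measure, for any $n\ge2$.

Section II states the results, and Section III proves them, first for general $n$ and then for $n=2$. Section IV applies them to particular sources.

## II. Main Results

Unless otherwise stated, the sources are as in Section I. We write $x^\pm=\max(\pm x,0)$ and $\mathbf C=E\{\mathbf{ss}^T\}$, and $\|\cdot\|$ is the Frobenius norm.

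### A. Lower Bound

The weight of the data near the boundary of the positive orthant is measured by

$$B(\epsilon)=E\{|\mathbf s|^2\,1[\min_i s_i\le\epsilon|\mathbf s|]\}.\tag{2}$$

If no source has an atom at zero, then $B(\epsilon)\to0$ as $\epsilon\to0$.

*Theorem 1:* Let $n\ge2$ and $\Pr(s_i=0)=0$ for all $i$. There are constants $c,L>0$ and a set $\mathcal N$ of $n\times n$ matrices, all depending only on the distribution of $\mathbf s$, with the following properties. The set $\mathcal N$ has Hausdorff dimension at most $n(n+1)/2$, and hence Lebesgue measure zero. If $\mathbf H(0)\notin\mathcal N$ and the solution of (1) tends to a permutation matrix $\mathbf\Pi$, then

$$B(L\|\mathbf H(t)-\mathbf\Pi\|)\ge c/t\quad\text{for all large }t.\tag{3}$$

### B. Two Sources

Call a $2\times2$ matrix *admissible* if each row has a positive element and neither row is a positive multiple of the other. The first condition says that both outputs are active [1, Lemma 2].

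For convergence we do not need independence or unit variance, but only

$$C_{12}>0,\qquad \Pr(s_1<xs_2)>0,\quad \Pr(s_2<xs_1)>0\quad\text{for all }x>0.\tag{4}$$

The sources of Section I satisfy (4).

*Theorem 2:* Let $(s_1,s_2)$ be nonnegative, have finite second moments and satisfy (4). The solution of (1) tends to a permutation matrix if and only if $\mathbf H(0)$ is admissible.

*Theorem 3:* Let $n=2$, let the sources be as in Theorem 1, and let $\mathbf H(0)\notin\mathcal N$ be admissible. The sources and outputs can be labeled so that $\mathbf H(t)\to\mathbf I$ and $h_{12}(t)>0$ for large $t$. Then $h_{12}\sim-h_{21}\sim\vartheta(t)$ and $h_{ii}-1=o(\vartheta(t))$, for a function $\vartheta$ satisfying

$$\int_{\vartheta(t)}^1\frac{dx}{\rho_0(x)}\sim\frac{C_{22}}{\operatorname{tr}\mathbf C}\,t,\qquad \rho_0(x)=E\{s_1(xs_1-s_2)^+\}.\tag{5}$$

## III. Analysis of the Ode

### A. Basic Identities

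Let $\mathbf r=\mathbf y^-$, and put

$$\mathbf D=\mathbf{HH}^T-\mathbf I,\qquad \mathbf G=E\{\mathbf{gg}^T\},\qquad \mathbf R=E\{\mathbf{gr}^T\}.$$

The matrix $\mathbf R$ has nonnegative elements and zero diagonal. Since $\mathbf y=\mathbf g-\mathbf r$, (1) gives

$$\dot{\mathbf H}\mathbf H^T=-(\mathbf{GD}+\mathbf R),\qquad \dot{\mathbf D}=-\mathbf{GD}-\mathbf{DG}-\mathbf R-\mathbf R^T.\tag{6}$$

Also $\operatorname{tr}\mathbf G=E\{\mathbf s^T\mathbf H^T\mathbf g\}$, so the Cauchy–Schwarz inequality gives

$$\frac{d}{dt}\|\mathbf H\|^2=2\operatorname{tr}\mathbf G-2E|\mathbf H^T\mathbf g|^2\le2\operatorname{tr}\mathbf G\left(1-\frac{\operatorname{tr}\mathbf G}{\operatorname{tr}\mathbf C}\right).\tag{7}$$

The last expression is at most $\operatorname{tr}\mathbf C/2$, and the right side of (1) is locally Lipschitz. Solutions are therefore unique and exist for all $t\ge0$. Permuting the rows of a solution gives another solution, so near a permutation we may take $\mathbf\Pi=\mathbf I$. Differential inequalities for Lipschitz functions are understood to hold almost everywhere.

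### B. Multisource Case: Lower Bound

Assume the hypotheses of Theorem 1. Then $\mathbf C=\mathbf I+\bar{\mathbf s}\bar{\mathbf s}^T\succeq\mathbf I$. Define the linear map $\mathbf Z(\mathbf X)=\mathbf C^{-1}\mathbf X-\mathbf X^T\mathbf C^{-1}$, and put

$$\epsilon=\|\mathbf H-\mathbf I\|,\qquad d=\|\mathbf D\|,\qquad \kappa=\|\mathbf Z(\mathbf H-\mathbf I)\|.$$

*Lemma 1:* There is a constant $A$ such that, for all small enough $\epsilon$,

$$\epsilon/A\le d+\kappa\le A\epsilon,\qquad \|\mathbf R\|\le A\epsilon B(\epsilon),\tag{8}$$

$$\dot{\mathbf H}=-(\mathbf{CD}+\mathbf R)+O(\epsilon(d+\|\mathbf R\|)),\tag{9}$$

$$\dot d\le-d+2\|\mathbf R\|,\qquad |\dot\kappa|\le A(\epsilon d+\|\mathbf R\|).\tag{10}$$

*Proof:* The map $\mathbf X\mapsto(\mathbf X+\mathbf X^T,\mathbf Z(\mathbf X))$ is injective, because an element of its kernel satisfies $\mathbf C^{-1}\mathbf X+\mathbf{XC}^{-1}=\mathbf 0$ and $\mathbf C$ is positive definite. For $\mathbf X=\mathbf H-\mathbf I$ we have $\mathbf D=\mathbf X+\mathbf X^T+O(\epsilon^2)$. This gives the first part of (8).

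Since $|\mathbf y-\mathbf s|\le\epsilon|\mathbf s|$, both $|\mathbf r|$ and $|\mathbf g-\mathbf s|$ are at most $\epsilon|\mathbf s|$, and $\mathbf r=\mathbf 0$ outside the event in (2). This gives the second part of (8), and also $\mathbf G=\mathbf C+O(\epsilon)$.

Now (9) follows from (6), as does the bound on $\dot d$ once $\mathbf G\succeq\mathbf I/2$. The bound on $\dot\kappa$ follows from (9), because $\mathbf Z(\mathbf{CD})=\mathbf 0$. ∎

The next lemma uses the cone argument familiar from invariant manifold theory [8]. We give it in full, since (1) need not be smooth.

*Lemma 2:* A solution tending to $\mathbf I$ is either *fast*, meaning $\epsilon=O(e^{-t/2})$, or *slow*, meaning that eventually $\kappa>0$ and that $d/\kappa\to0$. The initial values of fast solutions form a set of Hausdorff dimension at most $n(n+1)/2$.

*Proof:* By Lemma 1, there is a function $\eta(t)\to0$ such that

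$$\dot d\le-d+\eta(d+\kappa),\qquad |\dot\kappa|\le\eta(d+\kappa).\tag{11}$$

Consider only times so late that $\eta\le1/8$. If $\kappa\le d$ at all such times, then $\dot d\le-d/2$ and the solution is fast. Otherwise $\chi=d/\kappa<1$ at one such time. While $\kappa>0$,

$$\dot\chi\le-\chi+\eta(1+\chi)^2.$$

Hence $\chi$ stays below 1, and $\dot\kappa\ge-\kappa/4$ keeps $\kappa$ positive. Since $\eta\to0$, we get $\chi\to0$, and the solution is slow.

For the second claim, write the right side of (1) as $\mathbf{HC}(\mathbf I-\mathbf H^T\mathbf H)$ plus terms containing $\mathbf r$. Throughout the ball of radius $\epsilon_0$ about $\mathbf I$, the vector $\mathbf r$ vanishes outside the event defining $B(\epsilon_0)$. Those terms therefore have Lipschitz constant $O(B(\epsilon_0))$ on the ball. The first term has derivative $\mathbf Y\mapsto-\mathbf C(\mathbf Y+\mathbf Y^T)$ at $\mathbf I$.

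Let $\mathbf Y$ be the difference of two fast solutions that stay in the ball. If $\epsilon_0$ is small enough, then $\|\mathbf Y+\mathbf Y^T\|$ and $\|\mathbf Z(\mathbf Y)\|$ satisfy (11), in place of $d$ and $\kappa$, with $\eta=1/8$. If the second ever exceeded the first, it would decay no faster than $e^{-t/4}$, which is impossible. Hence $\|\mathbf Y\|$ is at most a fixed multiple of $\|\mathbf Y+\mathbf Y^T\|$.

The initial values of these solutions thus form a Lipschitz image of a set of symmetric matrices. Every fast solution lies in this image at some integer time, and the flow has a locally Lipschitz inverse. Taking a countable union proves the claim. ∎

*Proof of Theorem 1:* Let $\mathcal N$ consist of the initial values of fast solutions and their row permutations. For a slow solution put $\zeta=\kappa-d$. Eventually $0<\epsilon/(2A)\le\zeta\le A\epsilon\le1$. Then (8) and (10) give

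$$\dot\zeta\ge-(A+2)\|\mathbf R\|\ge-A_1\zeta B(2A\zeta),\qquad A_1=2A^2(A+2).\tag{12}$$

Since $\zeta\to0$, for each large $t$ there is a last time $t'<t$ with $\zeta(t')=2\zeta(t)$, and $t'$ is also large. On $[t',t]$ we have $\zeta\le2\zeta(t)$. Integrating $\dot\zeta/\zeta$ over this interval gives

$$\log2\le A_1t\,B(4A^2\epsilon(t)),$$

which is (3). ∎

*Remark:* Lemma 4 of [1] proves convergence for full-rank solutions whose elements remain nonnegative. For these $\mathbf R=\mathbf 0$, so by (12) they cannot be slow. For the present sources, that lemma therefore applies only to starts in $\mathcal N$.

### C. Two-Source Case: Convergence

In this section we assume only the hypotheses of Theorem 2.

A row with no positive element does not move, and each subspace $\mathbf h_2=c\mathbf h_1$ with $c>0$ is invariant. Admissibility is therefore necessary for separation. By uniqueness, an admissible solution cannot reach either situation in finite time.

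For an admissible solution, write the rows as $\mathbf h_i=\ell_i(\cos\theta_i,\sin\theta_i)$, with $\ell_i>0$ and $-\pi/2<\theta_i<\pi$. The angles never meet, so we label the outputs to have $\theta_1<\theta_2$. We must show that $\mathbf H\to\mathbf I$. Put

$$\alpha=\theta_2-\pi/2,\qquad\beta=-\theta_1,\qquad\delta=\alpha+\beta.$$

The angle between the rows is $\pi/2+\delta$. Exchanging both the sources and the outputs exchanges $\alpha$ and $\beta$. We refer to this as *the symmetry*.

We use the rotated coordinates

$$p=s_1\cos\alpha+s_2\sin\alpha,\qquad q=s_2\cos\alpha-s_1\sin\alpha,$$

so that $y_2=\ell_2q$. For $0\le\alpha<\pi/2$ we have $p\ge0$, and we define

$$a(\alpha)=E\{pq^+\},\qquad b(\alpha)=E\{(q^+)^2\}.$$

Both are positive by (4). Define $K_1$ and $\Gamma_1$ by

$$K_1(0)=0,\qquad K_1'(\alpha)=\frac{E\{p^2\}}{a(\alpha)},\qquad \Gamma_1(\alpha)=a(\alpha)+\tfrac34b(\alpha)\cot\alpha,$$

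with $\Gamma_1(0)=\infty$. Let $K_2(\beta)$ and $\Gamma_2(\beta)$ be their images under the symmetry.

Put $w=g_1/\ell_1=(s_1\cos\beta-s_2\sin\beta)^+$. The identity $s_2=p\sin\alpha+q\cos\alpha$, together with the symmetry, gives

$$\Gamma_2(\beta)\sin\beta=E\{s_1w-\tfrac14w^2\cos\beta\}\qquad(\beta>0).\tag{13}$$

*Lemma 3:* The following hold.

1. The function $ae^{K_1}$ is nondecreasing, and $K_1$ maps $[0,\pi/2)$ increasingly onto $[0,\infty)$.
2. The function $\Gamma_1$ decreases strictly and continuously from $\infty$ to 0.
3. For $\alpha>0$, $(e^{2K_1}-1)\Gamma_1\ge\frac32C_{12}$.

*Proof:* Let $P=E\{p^21[q>0]\}$. Then $a'=b-P$ and $b'=-2a$. Thus $a'\ge-K_1'a$. Since $a(0)=C_{12}$ and $a\to0$ as $\alpha\to\pi/2$, part 1 follows.

From $s_1\ge0$ we get $p\cot\alpha\ge q$, so $a\cot\alpha\ge b$. Hence $\Gamma_1'\le b-\frac32a\cot\alpha<0$. The two limits are immediate, which proves part 2.

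For part 3, let $S=a\sin\alpha+b\cos\alpha$, so that $S'=-P\sin\alpha-a\cos\alpha$. Since $a^2\le bE\{p^2\}$,

$$K_1'S\ge E\{p^2\}\sin\alpha+a\cos\alpha\ge-S'.$$

Using part 1,

$$\big((e^{2K_1}-1)S\big)'\ge(e^{2K_1}+1)K_1'S\ge2e^{K_1}a\cos\alpha\ge2C_{12}\cos\alpha.$$

Integrate from zero and use $\Gamma_1\ge\frac34S/\sin\alpha$. ∎

We can now construct a Lyapunov function. For $|\delta|<\pi/2$, let $u=\ell_1\cos\delta$, and put

$$V_1=\begin{cases}K_1(\alpha)+(\log u)^+,&\alpha\ge0,\\(\log h_{11})^+,&\alpha\le0.\end{cases}$$

In the second case $h_{11}>0$, and the two cases agree at $\alpha=0$. Define $V_2$ by the symmetry, and let

$$\alpha^*=K_1^{-1}(V_1),\qquad\beta^*=K_2^{-1}(V_2),\qquad V=\max\left\{\frac1{\Gamma_1(\alpha^*)},\frac1{\Gamma_2(\beta^*)}\right\}.\tag{14}$$

Then $V$ is continuous, $\alpha^*\ge\alpha^+$, $\beta^*\ge\beta^+$ and $V(\mathbf I)=0$. Informally, a first row that is too long can push the second row outward, and $\alpha^*$ is the angular error with an allowance for this push. The functions $\Gamma_i$ put the two errors on a common scale.

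*Lemma 4:* The function $V$ decreases strictly on every time interval in which $0<\delta<\pi/2$.

*Proof:* Fix such a time. Since $\alpha>0$ or $\beta>0$, we have $V>0$. By the symmetry, it suffices to show that $V_1$ has negative upper right derivative whenever the first term attains the maximum in (14). In that case $\alpha^*>0$, and Lemma 3 gives

$$\Gamma_1(\alpha^*)\le\Gamma_2(\beta)\qquad\text{if }\beta>0.\tag{15}$$

Put $\tau=\tan\delta$ and $v=(p-\tau q)^+=w/\cos\delta$. In the coordinates $(p,q)$ the rows are $(u,-u\tau)$ and $(0,\ell_2)$. Thus $g_1=uv$, and the first coordinate of $\mathbf s-\mathbf H^T\mathbf g$ is $p-u^2v$. Allowing for the rotation of the coordinates, (1) gives

$$\dot\alpha=E\{q^+(u^2v-p)\},\qquad \dot u/u=-E\{(v+\tau q^+)(u^2v-p)\}.\tag{16}$$

Where $V_1>0$, it is pieced together from three continuously differentiable expressions. We show that each has negative derivative wherever it applies, including on the boundaries between them.

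*Case 1: $\alpha\ge0$ and $u\le1$.* Here $V_1=K_1(\alpha)$, so $\alpha>0$. Where $q>0$ we have $v<p$. Hence $\dot\alpha<0$ by (16).

*Case 2: $\alpha\le0$.* Here $\beta>0$, $h_{21}\ge0$ and $h_{11}=e^{K_1(\alpha^*)}>1$. Substituting $g_1=h_{11}w/\cos\beta$ in $\dot h_{11}\le E\{g_1s_1\}-h_{11}E\{g_1^2\}$ gives

$$(\dot h_{11}/h_{11})\cos^2\beta\le E\{ws_2\}\sin\beta-(h_{11}^2-1)E\{w^2\}.\tag{17}$$

Let a tilde mark quantities formed from an independent copy of $\mathbf s$. As in the usual proof of Chebyshev's association inequality,

$$C_{12}E\{w^2\}-E\{ws_1\}E\{ws_2\}=\tfrac12E\{(w\tilde s_1-\tilde ws_1)(w\tilde s_2-\tilde ws_2)\}\ge0.$$

The sign holds because both factors are nonnegative when $\mathbf s$ has the smaller polar angle, and both are nonpositive otherwise. Using (13), (15) and Lemma 3 in turn,

$$E\{ws_2\}\sin\beta\le\frac{C_{12}E\{w^2\}}{\Gamma_2(\beta)}\le\frac{C_{12}E\{w^2\}}{\Gamma_1(\alpha^*)}\le\tfrac23(h_{11}^2-1)E\{w^2\}.$$

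The right side of (17) is therefore negative.

*Case 3: $\alpha\ge0$ and $u\ge1$.* Here $V_1=K_1(\alpha)+\log u$. Put

$$k=K_1'(\alpha),\qquad\nu=(p-\tau q)^-,\qquad v_0=(p-\tau q^+)^+.$$

Then $v=v_0+\tau q^-$ and $v+\tau q^+=p+\tau q^-+\nu$. The definition of $k$ gives $E\{(kq^+-p)p\}=0$. Hence (16) yields

$$\dot V_1=u^2E\{(kq^+-p)v\}-E\{(\tau q^-+\nu)(u^2v-p)\}.$$

Where $q<0$ we have $u^2v-p\ge u^2\tau q^-$, and where $\nu>0$ we have $v=0$. Therefore

$$\dot V_1\le-u^2\big(M+E\{\tau pq^-+\tau^2(q^-)^2\}\big)+E\{p\nu\},\tag{18}$$

where $M=E\{(p-kq^+)v_0\}$. With an independent copy as before,

$$aM=\tfrac12E\{(p\tilde q^+-\tilde pq^+)(\tilde pv_0-p\tilde v_0)\}.\tag{19}$$

The integrand vanishes if $p\tilde p=0$. Otherwise it is nonnegative, since $v_0/p=(1-\tau q^+/p)^+$ is nonincreasing in $q^+/p$. On $\{p>0\}$, condition (4) shows that $q^+/p$ is positive with nonzero probability, and is below any given positive number with nonzero probability. Thus $M>0$.

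If $E\{p\nu\}=0$, we are done. This includes the case $\beta\le0$, in which $\mathbf h_1$ is nonnegative. Suppose then that $\beta>0$ and $E\{p\nu\}>0$, and put

$$\lambda=(s_2-s_1\cot\beta)^+=\frac{\nu\cos\delta}{\sin\beta},\qquad m=\frac{E\{p\lambda\}}a>0.$$

A vector $\tilde{\mathbf s}$ with $\tilde\lambda>0$ is the sum of $(0,\tilde\lambda)$ and a nonnegative vector on the ray $p=\tau q$. The first summand has rotated coordinates $\tilde\lambda(\sin\alpha,\cos\alpha)$. It follows that $\tilde q\ge\tilde\lambda\cos\alpha$, so $m\cos\alpha\le1$. It also follows that

$$p\tilde q-\tilde pq^+\ge\tilde\lambda(p\cos\alpha-q^+\sin\alpha)\qquad\text{if }v_0>0.$$

In (19), keep only the pairs with $v_0>0$ and $\tilde\lambda>0$, and the same pairs reversed. Since $\tilde v_0=0$ when $\tilde\lambda>0$, this gives

$$M\ge mE\{v_0(p\cos\alpha-q^+\sin\alpha)\}.$$

The bracket in (18) is therefore at least $mE\{U\}$, where

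$$U=v_0(p\cos\alpha-q^+\sin\alpha)+(\tau pq^-+\tau^2(q^-)^2)\cos\alpha.$$

Where $q\ge0$, we have $U=vs_1$. Where $q<0$,

$$vs_1-U=pq^-\sin\alpha+\tau(q^-)^2(\sin\alpha-\tau\cos\alpha)\le\tfrac14v^2\cos\beta\cos\delta.$$

Here we used $\tan\alpha\le\tau$, then $v^2\ge4\tau pq^-$, and finally $\sin\alpha=\sin(\delta-\beta)\le\sin\delta\cos\beta$. By (13), it follows that $E\{U\}\ge\Gamma_2(\beta)\sin\beta/\cos\delta$. Substituting in (18),

$$\dot V_1\le-\frac{m\sin\beta}{\cos\delta}\big(u^2\Gamma_2(\beta)-a(\alpha)\big).$$

Since $u=e^{K_1(\alpha^*)-K_1(\alpha)}$, Lemma 3 and (15) give

$$a(\alpha)\le ua(\alpha^*)<u\Gamma_1(\alpha^*)\le u^2\Gamma_2(\beta).$$

Hence $\dot V_1<0$. ∎

The next two lemmas control the times at which Lemma 4 does not apply.

*Lemma 5:* If $\delta\ge\pi/2$, then $\dot\delta<0$. There are $0<\omega_-<\omega_+<\pi/2$ and a time $t_0$ from which onward $\theta_1\le\omega_+$, $\theta_2\ge\omega_-$ and $|\delta|<\pi/2$.

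*Proof:* Let $f(\theta)=E\{(s_1\cos\theta+s_2\sin\theta)^+(s_2\cos\theta-s_1\sin\theta)\}$. From (1),

$$\dot\theta_1=f(\theta_1)-G_{12}(\ell_2/\ell_1)\cos\delta,\qquad \dot\theta_2=f(\theta_2)+G_{12}(\ell_1/\ell_2)\cos\delta.$$

If $\delta\ge\pi/2$, the outputs are never positive together, so $G_{12}=0$. Thus we always have $\dot\theta_1\le f(\theta_1)$ and $\dot\theta_2\ge f(\theta_2)$, with equality when $\delta\ge\pi/2$.

Since $C_{12}>0$, the principal eigenvector of $\mathbf C$ has an angle $\omega\in(0,\pi/2)$. On $[0,\pi/2]$, $f$ is a positive multiple of $\sin2(\omega-\theta)$. On $(\pi/2,\pi)$ it equals $-a(\theta-\pi/2)<0$, and by the symmetry it is positive on $(-\pi/2,0)$. So the continuous function $f$ has the sign of $\omega-\theta$. The bounds on $\theta_i$ follow for any $\omega_-<\omega<\omega_+$.

If $\delta\ge\pi/2$, then $\theta_1<0$ and $\theta_2>\pi/2$, so $\dot\delta<0$. This state cannot persist forever, since both angles would then tend to $\omega$. Once left, it cannot recur. Finally, $\delta>-\pi/2$ because $\theta_1<\theta_2$. ∎

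Put $\xi=-D_{12}=\ell_1\ell_2\sin\delta$ and $\rho=R_{12}+R_{21}\ge0$. Then (6) reads

$$\dot D_{ii}=-2G_{ii}D_{ii}+2G_{12}\xi,\qquad \dot\xi=-\xi\operatorname{tr}\mathbf G+G_{12}\operatorname{tr}\mathbf D+\rho,\tag{20}$$

and gives

$$\frac d{dt}\|\mathbf D\|^2=-4\operatorname{tr}(\mathbf{DGD})+4\rho\xi.\tag{21}$$

Note that $G_{12}>0$ when $\delta=0$. Indeed, by the symmetry we may take $\alpha\ge0$, and then $G_{12}=\ell_1\ell_2a(\alpha)$.

*Lemma 6:* For $t\ge t_0$, the solution stays in a compact set of admissible matrices on which $\mathbf G$ is positive definite.

*Proof:* By (21), $\|\mathbf D\|$ does not increase while $\xi\le0$. Suppose a maximal interval with $\xi\le0$, possibly a single point, begins after $t_0$. At its beginning $\xi=0$ and $\dot\xi\le0$, so (20) gives $\operatorname{tr}\mathbf D\le0$. Since $D_{ii}\ge-1$, we have $\|\mathbf D\|^2\le2$ there. Hence $\mathbf H$ is bounded over the times $t\ge t_0$ with $\delta\le0$.

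At these times, Lemma 5 also gives $\alpha\le\omega_+$ and $\beta\le\pi/2-\omega_-$. So $V$ is bounded over these times, and by Lemma 4 it is bounded for all $t\ge t_0$. By Lemma 3, $\alpha$ and $\beta$ stay bounded away from $\pi/2$.

Thus $\theta_1$ stays in a compact subset of $(-\pi/2,\pi/2)$, and $\theta_2$ in a compact subset of $(0,\pi)$. By (4), $\operatorname{tr}\mathbf G\ge c_1\|\mathbf H\|^2$ for some $c_1>0$. Now (7) shows that $\mathbf H$ is bounded.

Next we show that the rows neither vanish nor merge. Let $\phi(x)=x-1-\log x$ for $0<x\le1$, and $\phi(x)=0$ for $x\ge1$. With $\mathbf Q=\mathbf{HH}^T$, define

$$\Psi=\begin{cases}\phi(\ell_1^2)+\phi(\ell_2^2),&\xi\ge0,\\ \operatorname{tr}\phi(\mathbf Q),&\xi\le0.\end{cases}$$

The two expressions agree at $\xi=0$. By (20), the first has nonpositive derivative when $\xi\ge0$. By (6), the second has derivative

$$-2\operatorname{tr}(\mathbf G\phi'(\mathbf Q)\mathbf D)-2\rho\,[\phi'(\mathbf Q)]_{12}.$$

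The matrix $\phi'(\mathbf Q)\mathbf D$ is positive semidefinite. Since $\phi'$ is nondecreasing and $\mathbf Q$ is $2\times2$, we can write $\phi'(\mathbf Q)=c_2\mathbf I+c_3\mathbf Q$ with $c_3\ge0$. The derivative is therefore nonpositive when $\xi\le0$.

So $\Psi$ does not increase. This bounds the $\ell_i$ away from zero, and also bounds the eigenvalues of $\mathbf Q$ away from zero when $\xi\le0$. The closure of the trajectory thus consists of admissible matrices with $h_{11},h_{22}>0$.

If $\mathbf G$ were singular at such a matrix, then $g_2=cg_1$ almost surely for some $c>0$. By (4), the data approach both axes in direction, so $h_{21}^+=ch_{11}$ and $h_{22}=ch_{12}^+$. This forces $\mathbf h_2=c\mathbf h_1$, a contradiction. ∎

*Proof of Theorem 2:* Necessity was shown above. For an admissible solution, let $\Omega$ be its set of limit points as $t\to\infty$. By Lemma 6, $\Omega$ is a nonempty compact set of admissible matrices, and it is invariant in both directions of time.

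Regard (20) as a linear system for $(D_{11},D_{22},\xi)$, with given coefficients $\mathbf G(t)$ and input $\rho(t)$. Its homogeneous solutions tend to zero, by (21) with $\rho=0$ and Lemma 6. Its solution from zero initial data is nonnegative, since the off-diagonal coefficients and the input are nonnegative. Hence $D_{11},D_{22},\xi\ge0$ on $\Omega$, and so $0\le\delta\le\pi/2$ there.

No point of $\Omega$ has $\delta=\pi/2$, since Lemma 5 would then give $\delta>\pi/2$ slightly earlier on the solution through that point.

At a point of $\Omega$ with $\delta=0$, backward invariance requires $\dot\xi\le0$. Then (20) gives $\mathbf D=\mathbf 0$ and $\rho=0$, so the point is a rotation with $\alpha=-\beta$. If $\alpha>0$, then $R_{12}=E\{pq^-\}>0$ by (4), which is a contradiction. The case $\beta>0$ is symmetric. The point is therefore $\mathbf I$.

If $\Omega\ne\{\mathbf I\}$, then $V$ attains a positive maximum over $\Omega$ at a point with $0<\delta<\pi/2$. By Lemma 4, $V$ is larger slightly earlier on the solution through that point. This contradicts invariance, so $\Omega=\{\mathbf I\}$. ∎

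### D. Two-Source Case: Exact Rate

*Proof of Theorem 3:* By Theorem 2 and Lemma 2, we may assume that $\mathbf H\to\mathbf I$ and that the solution is slow. Then $\mathbf H+\mathbf H^T-2\mathbf I=o(\epsilon)$. Hence $h_{ii}-1=o(\epsilon)$, $h_{12}\sim-h_{21}$ and $|h_{12}|\sim\epsilon/\sqrt2$. The sign of $h_{12}$ is eventually constant, and by the symmetry we take it to be positive.

Now $r_1=0$, so the only nonzero element of $\mathbf R$ is $R_{12}=\rho$. Put $x=-h_{21}/h_{22}$. Then $r_2=h_{22}(xs_1-s_2)^+$, and $g_1=(1+O(\epsilon))s_1$ where $r_2>0$. Therefore

$$\rho=(1+O(\epsilon))\rho_0(x).$$

Let $\sigma=C_{22}/\operatorname{tr}\mathbf C$, and consider the linear functional $\Lambda(\mathbf Y)=[\mathbf Z(\mathbf Y)]_{12}/\operatorname{tr}(\mathbf C^{-1})$. Direct calculation gives $\Lambda(\mathbf{CD})=0$ and $\Lambda(\mathbf R)=\sigma\rho$. For skew-symmetric $\mathbf Y$ it gives $\Lambda(\mathbf Y)=-Y_{21}$. Thus in general

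$$\Lambda(\mathbf Y)=-Y_{21}+\Lambda_0(\mathbf Y+\mathbf Y^T)$$

for some linear functional $\Lambda_0$.

Define $\vartheta=x+\Lambda_0(\mathbf D)$. Then $\vartheta\sim h_{12}$, and $\vartheta$ is a smooth function of $\mathbf H$ whose derivative at $\mathbf I$ is $\Lambda$. By (9),

$$\dot\vartheta=-\sigma\rho+O(\epsilon(d+\rho)).\tag{22}$$

Fix a small $\eta>0$ and let $\vartheta_\pm=\vartheta\pm\eta d$. Both are eventually positive. Since $s_2$ has no atom at zero, the Lipschitz constant of $\rho_0$ on $[0,x_0]$ tends to zero with $x_0$. As $\vartheta_\pm-x=O(d)$, we get

$$\rho=(1+o(1))\rho_0(\vartheta_\pm)+o(d).$$

Combining this with (22) and $\dot d\le-d+2\rho$ gives, for large $t$,

$$\dot\vartheta_+\le-(\sigma-3\eta)\rho_0(\vartheta_+),\qquad \dot\vartheta_-\ge-(\sigma+3\eta)\rho_0(\vartheta_-).$$

Divide by $\rho_0(\vartheta_\pm)$ and integrate. Since $\vartheta_-\le\vartheta\le\vartheta_+$, the integral in (5) lies between $(\sigma-3\eta)t-O(1)$ and $(\sigma+3\eta)t+O(1)$. As $\eta$ is arbitrary, (5) follows. ∎

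## IV. Examples

### A. Sources With a Power Law at Zero

*Corollary 1:* Let $n\ge2$ and $\gamma>0$. Suppose that $\Pr(s_i\le x)=O(x^\gamma)$ as $x\to0$ and that $E\{s_i^{2+\gamma}\}<\infty$, for every $i$.

1. There is a $c'>0$ such that every solution starting outside $\mathcal N$ and tending to a permutation $\mathbf\Pi$ satisfies $\|\mathbf H(t)-\mathbf\Pi\|\ge c't^{-1/\gamma}$ for large $t$.
2. In the setting of Theorem 3, if $\Pr(s_2\le x)\sim c_0x^\gamma$ with $c_0>0$, then

$$h_{12}(t)\sim\left(\frac{\gamma c_0\,C_{22}\,E\{s_1^{2+\gamma}\}}{(1+\gamma)\operatorname{tr}\mathbf C}\;t\right)^{-1/\gamma}.\tag{23}$$

*Proof:* Let $\mathbf s^{(i)}$ be $\mathbf s$ with $s_i$ omitted. If $s_i\le\epsilon|\mathbf s|$ and $\epsilon\le1/2$, then $|\mathbf s|\le2|\mathbf s^{(i)}|$ and $s_i\le2\epsilon|\mathbf s^{(i)}|$. Conditioning on $\mathbf s^{(i)}$ and summing over $i$ gives $B(\epsilon)=O(\epsilon^\gamma)$. Part 1 now follows from (3).

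For part 2, independence and dominated convergence give

$$\rho_0(x)=E\left\{s_1\int_0^{xs_1}\Pr(s_2\le x')\,dx'\right\}\sim\frac{c_0E\{s_1^{2+\gamma}\}}{1+\gamma}\,x^{1+\gamma}.$$

Substitute this in (5). ∎

For two identically distributed sources, (23) shows that the exponent in part 1 is attained for every $\gamma$. Part 1 applies with $\gamma=1$ to all sources with bounded densities and finite third moments.

The artificial sources of [1] are uniform on $[0,\sqrt{12}]$, so $c_0=1/\sqrt{12}$ and $E\{s_i^3\}=3\sqrt{12}$. For two such sources the crosstalk is asymptotic to $4/(3t)$. For two unit exponential sources it is asymptotic to $2/(3t)$.

### B. Arbitrarily Slow Separation

*Corollary 2:* Let $n\ge2$, and let $\psi(t)>0$ tend to zero as $t\to\infty$. There are bounded, identically distributed sources, with a density that is positive on an interval starting at zero, for which the following holds. Every solution starting outside $\mathcal N$ and tending to a permutation $\mathbf\Pi$ satisfies $\|\mathbf H(t)-\mathbf\Pi\|\ge\psi(t)$ for large $t$.

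*Proof:* For $x>0$, let $T(x)=\sup\{t\ge0:\sqrt{\psi(t)}\ge x\}$, with $\sup\emptyset=0$. This is finite and nonincreasing. Let $F$ be the distribution function with density $(1+T(x))^{-2}$ on $(0,1/2)$ and with its remaining mass uniform on $[1/2,1]$. Then $F(\sqrt{\psi(t)})\le t^{-2}$ for large $t$.

Draw the sources from $F$ and scale them to unit variance. The event in (2) is unaffected by a common scaling, so $B(\epsilon)=O(F(\sqrt n\,\epsilon))$. Since $\sqrt n\,L\psi(t)\le\sqrt{\psi(t)}$ for large $t$, we get $B(L\psi(t))=O(t^{-2})$. The claim follows from (3), as $B$ is nondecreasing. ∎

For $n=2$, Theorem 2 shows that these sources are separated from every admissible start. Well-groundedness thus guarantees separation of two independent sources from such starts, but guarantees no rate.

## V. Discussion

The analysis also answers two further suggestions of [1] in the two-source case.

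The first is that uncorrelated sources might suffice for convergence. Uncorrelated nonnegative sources of unit variance have $C_{12}>0$, so Theorem 2 applies as soon as the two probability conditions in (4) hold. These conditions are also necessary. If either fails, a small rotation keeps $\mathbf y$ nonnegative and is stationary. They do not follow from well-groundedness of each source alone. For example, let $\mathbf s$ take the values $(0,0)$, $(1,3)$ and $(3,1)$ with probabilities $1/4$, $3/8$ and $3/8$, and scale to unit variance. These sources are uncorrelated and well grounded, but violate (4).

The second is that the rule should find the source subspace when there are more inputs than sources. With two sources and two outputs, the pseudowhitened input is $\mathbf z=\mathbf{Us}$, where $\mathbf U$ has two orthonormal columns. Then $\mathbf H=\mathbf{WU}$ obeys (1), while $\mathbf N=\mathbf W(\mathbf I-\mathbf{UU}^T)$ obeys $\dot{\mathbf N}=-\mathbf{GN}$. By Lemma 6, $\mathbf N\to\mathbf 0$ exponentially whenever $\mathbf H(0)$ is admissible.

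Our results have three limitations. They concern the ode with exact expectations and exact whitening, and do not cover finite samples or finite update factors. For $n\ge3$, Theorem 1 limits the speed of separation without asserting that separation occurs. Finally, the dimension bound on $\mathcal N$ does not say how many orthonormal starts it contains, since these themselves form a null set. Theorem 2 does not involve $\mathcal N$, and covers every admissible orthonormal start.

## VI. Conclusion

For sources with no atom at zero, and outside a null set of starts, the speed at which the nonnegative PCA ode can separate is limited by the weight of the data near the boundary of the positive orthant. For two sources we have determined exactly which starts lead to separation. For two identically distributed sources with a power law at zero and the stated finite moment, the exact rate has the same order as the lower bound.
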